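# Sharp Conditions for Global Convergence of Single-Neuron ReLU Networks in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Sim and Ye (2022) stated that gradient flow for a single ReLU neuron, with nonnegative planar inputs, positive labels and small initialization, reaches a global minimum with increasing norm. They asked for conditions that give global convergence in dimension $d>2$. We answer with a sharp threshold on the sample size. For nonnegative unit inputs in general position and realizable labels in $[1,\rho]$, the flow converges to the global minimum on every data set with $n>\rho^2(d-1)\sqrt d$ points. If only the mean label is bounded below, $n>\rho^2d(d-1)$ suffices. Both bounds, and a family interpolating between them, are optimal up to an absolute constant for every $d\ge3$ and every $\rho$ above an absolute constant. Small label noise is allowed, but for arbitrary labels we show that the planar statement is false. Lastly, for every $d\ge3$ the norm can overshoot its limit by any factor below $2$, which is optimal.

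## 1 Introduction

A single ReLU neuron is the smallest model in which training can fail because data stop contributing to the gradient. Its square loss has spurious local minima even when another neuron generates the labels, and its implicit bias is not described by any nontrivial function of the weights (Vardi and Shamir, 2021).

Most convergence guarantees therefore restrict the distribution of the inputs. Soltanolkotabi (2017) treated Gaussian samples. Yehudai and Shamir (2020), Frei et al. (2020) and Vardi et al. (2021) treated distributions that are spread in all directions. For a fixed data set, the guarantees we know require a special geometry. Boursier et al. (2022) considered shallow networks on orthogonal inputs, and Dana et al. (2025) and Lai et al. (2026) considered nearly orthogonal inputs in high dimension. Chistikov et al. (2023) assumed that every input makes an angle smaller than $\pi/4$ with the teacher, so that no datum is lost after an initial phase.

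Lee et al. (2022) studied arbitrary nonnegative inputs, such as the outputs of a previous ReLU layer. Their Theorem 4.7 asserts global convergence with increasing norm for $d=2$. They observed a failure for $n=d=3$ and left open which conditions restore convergence in higher dimension.

We show that, for realizable data in general position, a large enough sample is such a condition, and we determine how large it must be. Our contributions are as follows.

- For arbitrary nonnegative labels, we prove that gradient flow keeps many support vectors. For unit inputs and labels in $[1,\rho]$, it keeps at least $n/(\rho^2\sqrt d)$ of them.
- We prove global convergence in every dimension above an explicit sample size. No randomness and no bound on the angles to the teacher is imposed, and data may be deactivated during training.
- We prove a matching lower bound, simultaneously in the dimension and in the range of the labels.
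- We settle what remains of the other assertions of the planar theorem. Global convergence for arbitrary positive labels fails already for $d=2$. For $d\ge3$, norm increase fails by the largest possible factor, and the constant $2$ in the norm bound of Vardi and Shamir (2021) is optimal.

The proofs are collected in the Appendix.

## 2 Preliminaries

**Notation.** We write $[a]_+=\max\{a,0\}$, and $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors hold entrywise. For data $\{(x_i,y_i)\}_{i=1}^n$ in $\mathbb R^d\times\mathbb R$, put $h_i=w^Tx_i$ and call $x_i$ *activated* at $w$ if $h_i>0$. Define
$$q(w)=\sum_{i:\,h_i>0}y_ix_i,\qquad q=\sum_{i=1}^n y_ix_i,\qquad \lambda=\lambda_{\max}\Big(\sum_{i=1}^n x_ix_i^T\Big).$$
The smallest, mean and largest labels are $y_{\min}$, $\bar y$ and $y_{\max}$.

**Gradient flows.** The loss is $L(w)=\frac12\sum_i([h_i]_+-y_i)^2$. A *gradient flow* is a locally absolutely continuous curve such that, for almost every $t\ge0$,
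$$\dot w=\sum_{i=1}^n s_i(y_i-h_i)x_i=\sum_{i=1}^n\big(s_iy_i-[h_i]_+\big)x_i. \tag{1}$$
Here $s_i(t)\in[0,1]$ is measurable, equals $1$ when $h_i>0$, and equals $0$ when $h_i<0$. Such a curve exists from every initial point (Filippov, 1988). Our results hold for all such curves, so the convention for the derivative of ReLU at zero does not matter.

We call $w_0$ *nontrivial* if $q(w_0)^Tx_j>0$ whenever $y_j>0$. For nonnegative inputs this follows from the condition $q(w_0)>0$ of Lee et al., and it also holds for every $w_0>0$. A statement holds *from small initialization* if there is $\delta>0$, depending on the data, such that it holds for every gradient flow with nontrivial $w(0)=w_0$ and $\|w_0\|<\delta$.

**Training data set.** We use the following assumptions, where $0\le\beta\le1\le\rho$.

- **A1** $x_i\ge0$ and $x_i\ne0$ for all $i$.
- **A2** $y_i\ge0$ for all $i$, and some label is positive.
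- **A3** Any $d$ or fewer inputs are linearly independent.
- **A4** There is a teacher $w^*$ with $y_i=[w^{*T}x_i]_+$ for all $i$.
- **A5** $\|x_i\|=1$ and $\beta\le y_i\le\rho$ for all $i$, and $\bar y\ge1$.

A1 is the input assumption of Lee et al., and A2 relaxes their requirement $y_i>0$. A3 holds almost surely for independent samples from a density. Without it the sample size carries no information, since repeating a data set only rescales time. A4 is relaxed in Theorem 4.1 and cannot be dropped (Example 5.1). A5 fixes the scales in which we measure the threshold.

## 3 Support vectors of single-neuron ReLU networks

Lee et al. call the data activated at a local minimum its support vectors. We use the same term for the data activated at any point of the flow. The first lemma is a quantitative form of their observation that a small initialization quickly activates the data.

**Lemma 3.1 (Initial activation).** Under A1 and A2, there is a constant $C$, depending on the data, such that the following holds from small initialization. At some time $0<t_0\le C\|w_0\|$ all data with positive labels are activated, and $\|w(t)\|\le C\|w_0\|$ on $[0,t_0]$.

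Later the flow may cross many activation boundaries. We do not need to follow these crossings, because none of them can reduce the speed. The speed decays at rate at most $\lambda$, which forces a definite decrease of the loss.

**Theorem 3.2 (Many support vectors).** Assume A1 and A2, and let $\eta>0$. From small initialization, for all sufficiently large $t$,
$$\sum_{i:\,h_i(t)>0}y_i^2\ \ge\ 2\big(L(0)-L(w(t))\big)\ \ge\ \frac{\|q\|^2}{\lambda}-\eta .$$

Nonnegativity of the inputs prevents the right-hand side from being small.

**Proposition 3.3.** Under A1 and A2, if all inputs have unit norm, then
$$\frac{\|q\|^2}{\lambda}\ \ge\ n\bar y\,\max\Big\{\frac{y_{\min}}{\sqrt d},\ \frac{\bar y}{d}\Big\}.$$

In particular, take unit inputs with arbitrary labels in $[1,\rho]$, and take $\eta$ small. Since the number of support vectors is an integer, it is eventually at least $n/(\rho^2\sqrt d)$. The examples of Theorem 4.2(ii) show that this fraction is optimal up to a constant.

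## 4 Gradient flow dynamics

### 4.1 Global convergence

Vardi et al. (2021) showed, for distributions with bounded marginal densities, that a loss below $L(0)$ forces the student and the teacher to share activated inputs, and hence forces contraction. We combine this idea with Theorem 3.2. The resulting criterion needs no normalization and tolerates noise.

**Theorem 4.1 (Convergence criterion).** Assume A1 and A2. Fix $w^*\in\mathbb R^d$ and put
$$\xi_i=y_i-[w^{*T}x_i]_+,\qquad P=\{i: w^{*T}x_i>0\},\qquad \gamma=\min_i\frac{|w^{*T}x_i|}{\|x_i\|}.$$
Suppose that an integer $m\ge1$ and a number $\nu>0$ satisfy
$$(m-1)y_{\max}^2+\sum_{i\notin P}y_i^2<\frac{\|q\|^2}{\lambda} \tag{2}$$
and $\sum_{i\in S}x_ix_i^T\succeq\nu I$ for every $S\subseteq P$ of size $m$. Suppose also that $\xi=0$ or $\sqrt\lambda\,\|\xi\|<\nu\gamma$.

Then $L$ has a unique global minimizer, and from small initialization the flow converges to it exponentially fast. If $\xi=0$, the minimizer is $w^*$.

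We now state the main result. With the convention $1/0=\infty$, define
$$N(d,\rho,\beta)=\rho^2\,(d-1)\sqrt d\ \min\{1/\beta,\ \sqrt d\}.$$

**Theorem 4.2 (Sharp threshold for global convergence).**

(i) Let $d\ge2$. On every data set satisfying A1–A5 with $n>N(d,\rho,\beta)$, the flow converges from small initialization to the global minimizer $w^*$, exponentially fast.

(ii) There are absolute constants $c,\rho_0>0$ with the following property. For all $d\ge3$, $\rho\ge\rho_0$ and $\beta\in[0,1]$, some data set with positive labels satisfies A1–A5 and $n\ge\max\{d,\ cN(d,\rho,\beta)\}$, and from small initialization it has at most $d-1$ support vectors at all large times. In particular, the loss stays bounded away from its minimum value $0$.

Thus the largest data set on which training fails has size $\Theta(\rho^2d^{3/2})$ when $\beta=1$, and $\Theta(\rho^2d^2)$ when $\beta=0$. In contrast, $d$ points with positive labels already determine the teacher.

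The construction for (ii) has two stages. First, a group of data deactivates a bulk that can be larger than the group by a factor of order $\sqrt d$. Then this group deactivates itself. It is arranged in two "ladders" whose rungs shrink geometrically. Once a few data with large labels have tilted a ladder, each rung pushes out the rung below it.

### 4.2 Norm increasing property

For $d=2$ and positive realizable labels, the appendix of Lee et al. shows that the flow follows the linear dynamics and converges without any condition on the sample size. The linear flow from the origin has increasing norm. For $d\ge3$, no sample size restores this monotonicity.

Under A4, the distance $\|w(t)-w^*\|$ is nonincreasing (Vardi and Shamir, 2021), so
$$\|w(t)\|\le2\|w^*\|+\|w_0\|.$$
This bound cannot be improved, even for flows that converge to $w^*$.

**Theorem 4.3 (Optimal overshoot).** Let $d\ge3$ and $\eta>0$. There are arbitrarily large data sets with positive labels that satisfy the hypotheses of Theorem 4.2(i), for some $\rho$ and $\beta$, such that from small initialization
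$$w(t)\to w^*\qquad\text{and}\qquad\sup_{t\ge0}\|w(t)\|>(2-\eta)\|w^*\|.$$

Vardi and Shamir (2021, Theorem 5.1) proved that a zero-loss limit of the flow from the origin has at most twice the norm of the minimum-norm solution. The proof of Theorem 4.3 shows that this constant is optimal too (Remark A.3).

## 5 Examples

The first example shows that a restriction on the labels is necessary. Boursier and Flammarion (2025) used a similar configuration to make two-layer networks converge to the least squares estimator.

**Example 5.1 (Failure in the plane).** Take $x_1=(1,0)$, $x_2=(0,1)$ and $x_3=(3,3)$, all with label $1$, and write $w=(a+b,\,a-b)$. By Lemma 3.1, from small initialization the flow reaches the region $|b|<a<4/19$. There
$$\dot a=4-19a,\qquad \dot b=-b.$$
The region is invariant, so the flow converges to $w^\circ=(4/19,4/19)$. However,
$$L(w^\circ)=\tfrac{25}{38}>\tfrac12=L\big((1,-\tfrac23)\big).$$
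This contradicts Theorem 4.7 of Lee et al. as stated. The step that fails is their Theorem 3.6: the local minimum $(1,-2/3)$ has fewer support vectors than $w^\circ$ and yet a smaller loss. The failure persists for arbitrarily many unit inputs in general position (Appendix A.3).

**Example 5.2 (Linear sample size).** Assume A1–A5 with $\beta=1$, and suppose that the mean input has norm at least $a>0$. Then $\|q\|^2\ge\|\sum_ix_i\|^2\ge a^2n^2$ and $\lambda\le n$. Theorem 4.1 gives global convergence as soon as $n>\rho^2(d-1)/a^2$.

## 6 Conclusion and future work

We determined, up to an absolute constant, how many nonnegative inputs in general position guarantee that gradient flow learns a ReLU neuron. The guarantee comes from a lower bound on the number of support vectors, which holds for all nonnegative labels. We also showed that global convergence needs a condition on the labels even in the plane, and that the worst overshoot of the norm is a factor $2$ for every $d\ge3$.

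**Limitations.** The constants $c$ and $\rho_0$ are far from optimized, and the lower bound does not cover $\rho$ close to $1$. The initialization radius and the convergence rate depend on the data. Networks with a trained output layer are not treated.

## References

- E. Boursier and N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *JMLR* 26, 2025.
- E. Boursier, L. Pillaud-Vivien and N. Flammarion. Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. *NeurIPS*, 2022.
- D. Chistikov, M. Englert and R. Lazić. Learning a neuron by a shallow ReLU network: dynamics and implicit bias for correlated inputs. *NeurIPS*, 2023.
- L. Dana, F. Bach and L. Pillaud-Vivien. Convergence of shallow ReLU networks on weakly interacting data. arXiv:2502.16977, 2025.
- A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
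- S. Frei, Y. Cao and Q. Gu. Agnostic learning of a single neuron with gradient descent. *NeurIPS*, 2020.
- E. Kopecká and V. Müller. A product of three projections. *Studia Mathematica* 223, 2014.
- K.-W. Lai, G. Wang, M. Tao and V. Muthukumar. How does the ReLU activation affect the implicit bias of gradient descent on high-dimensional neural network regression? arXiv:2603.04895, 2026.
- S. Lee, B. Sim and J. C. Ye. Support vectors and gradient dynamics of single-neuron ReLU networks. arXiv:2202.05510, 2022.
- M. Soltanolkotabi. Learning ReLUs via gradient descent. *NeurIPS*, 2017.
- G. Vardi and O. Shamir. Implicit regularization in ReLU networks with the square loss. *COLT*, 2021.
- G. Vardi, G. Yehudai and O. Shamir. Learning a single neuron with bias using gradient descent. *NeurIPS*, 2021.
- L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20, 1974.
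- G. Yehudai and O. Shamir. Learning a single neuron with gradient methods. *COLT*, 2020.

# Appendix

## A Proofs of Lemmas, Propositions and Theorems

Statements about derivatives along a flow are understood almost everywhere. The derivatives of $h_i$ and $[h_i]_+$ vanish almost everywhere on $\{t:h_i(t)=0\}$. Hence $\frac{d}{dt}[h_i]_+=s_i\dot h_i$, and (1) gives
$$\frac{d}{dt}L(w(t))=-\|\dot w\|^2. \tag{3}$$

### A.1 Support vectors

**Proof of Lemma 3.1.** Let $a$ be the smallest positive value of $(\sum_{i\in S}y_ix_i)^Tx_j/\|x_j\|$ over all index sets $S$ and all $j$. Suppose that $\|w\|\le a/(2\lambda)$ and that the data with positive labels activated at $w_0$ are still activated. All products $x_i^Tx_j$ are nonnegative, so for every $j$ with $y_j>0$,
$$\frac{\dot h_j}{\|x_j\|}\ \ge\ \frac{q(w_0)^Tx_j}{\|x_j\|}-\lambda\|w\|\ \ge\ \frac a2 .$$
Thus those data stay activated, and the inequality persists while $\|w\|\le a/(2\lambda)$.

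The speed is bounded in this ball. For small $w_0$, the flow therefore satisfies $\|w\|\le C\|w_0\|<a/(2\lambda)$ up to time $t_0=3\|w_0\|/a$. At that time $h_j/\|x_j\|\ge-\|w_0\|+\frac32\|w_0\|>0$. ∎

**Proof of Theorem 3.2.** The first inequality follows from
$$G(w):=2\big(L(0)-L(w)\big)=\sum_{i:\,h_i>0}\big(y_i^2-(h_i-y_i)^2\big). \tag{4}$$

Fix $r>0$ and write $\Delta f(t)=f(t+r)-f(t)$. We have $\Delta s_i\,\Delta h_i\ge0$ and $\Delta[h_i]_+\,\Delta h_i\le(\Delta h_i)^2$. Since $y_i\ge0$, (1) gives
$$\frac12\frac{d}{dt}\|\Delta w\|^2=\sum_i\big(y_i\Delta s_i-\Delta[h_i]_+\big)\Delta h_i\ \ge\ -\lambda\|\Delta w\|^2 .$$
Hence $\|\Delta w(t)\|\ge e^{-\lambda(t-t_0)}\|\Delta w(t_0)\|$ for $t\ge t_0$, where $t_0$ is the time in Lemma 3.1.

Near $t_0$ we have $\dot w=q-\sum_i[h_i]_+x_i$. So $w$ is differentiable at $t_0$, with $\dot w(t_0)=q+O(\|w_0\|)$. Dividing by $r$ and letting $r\to0$ gives
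$$\|\dot w(t)\|\ge e^{-\lambda(t-t_0)}\|\dot w(t_0)\| .$$
By (3),
$$G(w(t))\ \ge\ G(w(t_0))+\frac{\|\dot w(t_0)\|^2}{\lambda}\big(1-e^{-2\lambda(t-t_0)}\big).$$
Since $G(w(t_0))=O(\|w_0\|)$, the theorem follows. ∎

**Proof of Proposition 3.3.** We use the trace argument behind the bound of Welch (1974). Let $M=\sum_iy_ix_ix_i^T$. Since $0\le x_i^Tx_j\le1$,
$$\|q\|^2=\sum_{i,j}y_iy_j\,x_i^Tx_j\ \ge\ \sum_{i,j}y_iy_j(x_i^Tx_j)^2=\|M\|_F^2 .$$
We also have
$$\|M\|_F\ge\frac{\operatorname{tr}M}{\sqrt d}=\frac{n\bar y}{\sqrt d},\qquad \|M\|_F\ge\lambda_{\max}(M)\ge y_{\min}\lambda .$$
The product of these two estimates gives the first term of the maximum. The square of the first estimate, with $\lambda\le n$, gives the second. ∎

### A.2 Global convergence

**Proof of Theorem 4.1.** Let $\Omega$ be the set where $G$ exceeds the left-hand side of (2). By Theorem 3.2, the flow eventually stays in $\Omega$. By (4), at least $m$ data indexed by $P$ are activated at each point of $\Omega$.

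Put $e=w-w^*$ and $h_i^*=w^{*T}x_i$. For $w\in\Omega$, every admissible value $V$ of the right-hand side of (1) satisfies
$$e^TV=-\sum_is_i\big([h_i]_+-[h_i^*]_+\big)(h_i-h_i^*)+\sum_is_i\xi_i\,x_i^Te\ \le\ -\nu\|e\|^2+\sqrt\lambda\,\|\xi\|\,\|e\|. \tag{5}$$
Indeed, each term of the first sum is nonnegative, and it equals $(x_i^Te)^2$ when $i\in P$ is activated.

The loss attains its minimum, because the prediction vectors $([h_i]_+)_i$ form a finite union of closed polyhedral cones. Every global minimizer $w$ lies in $\Omega$, since $\Omega$ is nonempty. Convexity of ReLU and $y_i\ge0$ give
$$L(w+p)\le L(w)-V^Tp+\tfrac\lambda2\|p\|^2\qquad\text{for all }p,$$
so $V=0$ at a global minimizer. By (5), all global minimizers lie within distance $\sqrt\lambda\|\xi\|/\nu$ of $w^*$.

If $\xi=0$, this proves uniqueness, and (5) gives $\|w(t)-w^*\|=O(\exp(-\nu t))$.

Otherwise, (5) gives $\limsup_t\|e(t)\|\le\sqrt\lambda\|\xi\|/\nu<\gamma$. So the open ball of radius $\gamma$ about $w^*$ contains the tail of the flow and all global minimizers. On this ball, $L$ is a quadratic with Hessian $\sum_{i\in P}x_ix_i^T\succeq\nu I$. Uniqueness and exponential convergence follow. ∎

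**Proof of Theorem 4.2(i).** By Proposition 3.3,
$$\frac{\|q\|^2}{\lambda}\ge\frac{n}{\sqrt d\,\min\{1/\beta,\sqrt d\}}>(d-1)\rho^2 .$$
Apply Theorem 4.1 with $\xi=0$ and $m=d$. A suitable $\nu>0$ exists by A3. ∎

### A.3 Tools for the constructions

We use three elementary facts.

*Weights.* $M$ copies of $(x/\|x\|,\,y/\|x\|)$ act as the single datum $(x,y)$ with weight $M/\|x\|^2$ in the loss. Multiplying the loss by a positive constant rescales time. Multiplying the labels by a positive constant rescales $w$.

*General position.* Nonnegative unit inputs can be made to satisfy A3 by an arbitrarily small perturbation that fixes a given linearly independent subset. It suffices to move the other inputs, one at a time, off finitely many proper subspaces.

*Two exponentials.* Let $f(t)$ be a linear functional along a linear least squares flow whose Hessian has rank at most $2$. Then $\dot f$ is a combination of two real exponentials, so it changes sign at most once. Therefore
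$$\dot f(0)>0\quad\Longrightarrow\quad f(t)>\min\{f(0),f(\infty)\}\ \text{ for all }t>0. \tag{6}$$

We say that a flow *leaves the origin* if $w(0)=0$ and all data are activated on some interval $(0,t')$.

**Lemma A.1 (Perturbation).** Let a data set $D$ satisfy A1, A2 and $q^Tx_i>0$ for all $i$. Let $D_p\to D$ be data sets of the same size that satisfy A1 and have positive labels. There are $\delta_p>0$ with the following property. Any sequence of flows $w_p$ of $D_p$, with nontrivial initial points of norm below $\delta_p$, has a subsequence converging locally uniformly to a flow of $D$ that leaves the origin.

*Proof.* By Lemma 3.1, choose $\delta_p$ so that $w_p$ activates all data at a time $t_p\le1/p$, and $\|w_p\|\le1/p$ on $[0,t_p]$. There are a fixed ball about $0$ and a fixed $a>0$ such that, for large $p$, we have $\dot h_i\ge a$ for all $i$ whenever $w_p$ is in the ball and activates all data. Also $\|\dot w_p\|\le C(1+\|w_p\|)$ uniformly in $p$. Hence $h_i\ge a(t-t_p)$ along $w_p$ on $[t_p,t']$, for some fixed $t'>0$.

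By the Arzelà–Ascoli theorem and weak-* compactness, a subsequence of $w_p$ converges locally uniformly while its coefficients $s_i$ converge weakly-*. The integral form of the last expression in (1) passes to the limit. The limiting $s_i$ take values in $[0,1]$ and have the required values wherever the limiting $h_i$ is nonzero. Finally, $h_i(t)\ge at$ on $[0,t']$ in the limit. ∎

**Large versions of Example 5.1.** Replace the third datum by $18$ normalized copies, repeat the data set any number of times, and perturb it into general position. Fix a small closed ball about $w^\circ$ on which $w^\circ$ is the unique minimizer of the unperturbed loss.

By Lemma A.1, if the perturbation is small, then from small initialization the flow comes so close to $w^\circ$ that its loss is below the minimum over the boundary of the ball. It then stays in the ball, which contains no global minimizer.

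**Lemma A.2 (Ladders).** Let $y,\tau>0$, and let positive weights satisfy $2\le\omega_\ell/\omega_{\ell+1}\le4$ for $0\le\ell<J$. Put
$$F=\sum_{\ell=0}^J\omega_\ell s_\ell(y-h_\ell),\qquad h_\ell=g+\ell\tau,$$
with $s_\ell$ as in (1).

(a) If $\tau\ge6y$ and $h_{J-1}\ge0$, then $F\le-\omega_Jy$.

(b) If $F<0$, then $g>y-J\tau$.

(c) If $F<0$ and $\tau\le y/2$, then $g>y-\tau$.

*Proof.* (a) Let $p<J$ be the least index with $h_p\ge0$. Its term is at most $4\omega_{p+1}y$. The next term is at most $-5\omega_{p+1}y$, and all later terms are negative.

(b) Some $h_\ell$ exceeds $y$, so $h_J$ does.

(c) Let $p$ be the least index with $h_p>0$. Earlier terms are nonnegative, so the weighted mean of $h_p,\dots,h_J$ exceeds $y$. Since $\sum_{\ell\ge p+j}\omega_\ell\le2^{-j}\sum_{\ell\ge p}\omega_\ell$, this mean is at most $h_p+\tau$. Hence $h_p>y-\tau\ge\tau$, which forces $p=0$. ∎

### A.4 The lower bound

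**Proof of Theorem 4.2(ii).** We first assume $d\ge7$. Let $T=10^4$ and let $\theta>0$ be a sufficiently small absolute constant. All constants in $O(\cdot)$ below are absolute and independent of $\theta$. Put
$$k=\Big\lfloor\frac{d-3}4\Big\rfloor,\qquad \zeta=k^{-1/2},\qquad \Gamma=\min\{1/\beta,\sqrt k\}.$$
Let $J$ be an integer with $\alpha:=2^{-J}\le\theta$, to be chosen in Step 5. Put $\varepsilon=\theta\sqrt\alpha$. For small $\theta$ we have $J\ge4$ and $12J\varepsilon\le1$.

Name the first $k+3$ coordinates of $w$ as $u,z,b,c_1,\dots,c_k$, and write $\tau=\varepsilon b$. At least $3k$ coordinates remain unused. The table specifies each input by the linear form $w^Tx$. The data set $D$ consists of these data, with each pair $(x,y)$ divided by $\|x\|$.

| Group | $w^Tx$ | Label | Copies |
|---|---|---|---|
| driver | $b$ | $T/\varepsilon$ | $k$ |
| first ladder, rung $0\le\ell\le J$ | $h_\ell=u+\ell\tau$ | $3$ | $k2^{J-\ell}$ |
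| second ladder, rung $0\le\ell\le J$ | $h'_\ell=u+z+12\ell\tau$ | $1$ | $k2^{J-\ell}$ |
| bulk, $1\le j\le k$ | $c_j+\zeta z$ | $\Gamma$ | $\lfloor\theta2^J\sqrt k/\Gamma\rfloor$ |

Divide the loss by $k2^J$. The driver then has weight $\alpha$, each bulk group has weight $\mu\le\theta\zeta/\Gamma$, and the rungs have weights
$$\omega_\ell=\frac{2^{-\ell}}{1+\ell^2\varepsilon^2},\qquad \omega'_\ell=\frac{2^{-\ell}}{2+144\ell^2\varepsilon^2}.$$
Both sequences satisfy the hypothesis of Lemma A.2. Set
$$f_\ell=\omega_\ell s_\ell(3-h_\ell),\qquad f'_\ell=\omega'_\ell s'_\ell(1-h'_\ell),$$
$$F=\sum_\ell f_\ell,\qquad F'=\sum_\ell f'_\ell,\qquad \Psi=\sum_\ell\ell\,(f_\ell+12f'_\ell).$$
While $\tau>0$, equation (1) reads
$$\dot u=F+F',\qquad \dot z=F'+\zeta\sum_j\dot c_j,\qquad \dot\tau=\alpha(T-\tau+\theta^2\Psi),\qquad \dot c_j=\mu s''_j(\Gamma-c_j-\zeta z). \tag{7}$$
In Steps 1–3, $w$ is any flow of $D$ that leaves the origin.

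**Step 1. The bulk is deactivated.** Let $(\bar u,\bar z)$ be the solution from $(0,0)$ of
$$\dot u=2(3-u)+(1-u-z),\qquad \dot z=1-u-z. \tag{8}$$
It converges to $(3,-2)$ with nonincreasing distance, so $|\bar u|,|\bar z|<7$. Fix an absolute time $t_1$ at which $\bar z<-1$ and $\bar u-\bar z>4$. The functions $\bar u$ and $\bar u+\bar z$ have positive initial derivatives and positive limits. By (6), both are at least $at$ on $[0,t_1]$, for an absolute $a>0$.

Consider the maximal interval $(0,t')\subseteq(0,t_1)$ on which the driver and both ladders are activated, $|u|,|z|<10$, $\tau<1$ and all $|c_j|<\zeta$. On this interval, $\Psi=O(1)$ and $|\dot c_j|\le12\theta\zeta$. Therefore
$$\alpha t\le\tau\le2T\theta t,\qquad |c_j|\le12\theta\zeta t,\qquad \zeta\sum_j|\dot c_j|\le12\theta .$$
Moreover, $\sum_\ell\omega_\ell=2+O(\theta)$ and $\sum_\ell\omega'_\ell=1+O(\theta)$. So $(u,z)$ satisfies (8) up to an error $O(\theta)$, and Grönwall's inequality gives $(u,z)=(\bar u,\bar z)+O(\theta t)$.

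For small $\theta$, it follows that $u$ and $u+z$ are at least $at/2$. All conditions defining the interval then hold strictly at $t'$, so $t'=t_1$. At time $t_1$ we have
$$z<-1,\qquad v:=u-z>4,\qquad 0<\tau<1,\qquad |c_j|\le\zeta/2 .$$

**Step 2. The bulk is never reactivated.** Let $t_2\le\infty$ be the first time after $t_1$ at which $z=-1$. On $[t_1,t_2)$, the bulk is deactivated and each $c_j$ is constant. By (3), the weighted loss $E$ of the driver and the ladders is nonincreasing there. Hence
$$E\le O(1)+\alpha T^2/\varepsilon^2=O(\theta^{-2}).$$
The Cauchy–Schwarz inequality gives $|\Psi|=O(\sqrt E)=O(1/\theta)$. So $\theta^2|\Psi|\le1$ for small $\theta$.

By (7), $\dot\tau\ge\alpha$ whenever $0<\tau\le T-2$, and $\tau$ never exceeds $T+1$. In particular, $\tau$ stays positive, and $\tau(s)\le2\tau(t)$ for $t_1\le s\le t<t_2$.

On the same interval, $\dot v=F$ and $v\ge u+1$. By Lemma A.2(b), $v$ can decrease at time $s$ only if $v(s)>4-J\tau(s)$. Since $v(t_1)>4$, we obtain
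$$v(t)\ge4-2J\tau(t). \tag{9}$$

Suppose that $t_2<\infty$. At time $t_2$ we have $u+z=v-2$, and there are two cases.

- *Case $\tau(t_2)\le1/2$.* Then $\tau\le1/2$ on $[t_1,t_2]$. By Lemma A.2(c), $v$ can decrease only when $v>7/2$, so $v\ge7/2$ throughout. Every $h'_\ell(t_2)$ is then at least $3/2$, and $F'<0$ near $t_2$.
- *Case $\tau(t_2)>1/2$.* The second ladder has spacing $12\tau>6$. By (9), $h'_{J-1}\ge2-2J\tau+12(J-1)\tau>0$ at $t_2$. By Lemma A.2(a), $F'<0$ near $t_2$.

In both cases $\dot z=F'<0$ just before $t_2$, so $z$ cannot reach $-1$ from below. Hence $t_2=\infty$. It follows that $\tau\ge T-2$ at all large times.

**Step 3. The flow enters a trapping set.** By (3), there is a sequence of times tending to infinity at which (7) holds and $\dot w\to0$. Along this sequence, $F\to0$ and $F'\to0$. By Lemma A.2(a), eventually only the top rung of each ladder contributes. Then $\Psi=J(F+12F')\to0$, and so $b\to T/\varepsilon$. We can therefore fix a time $t_3$ at which
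$$|b-T/\varepsilon|<1,\qquad h_J<4,\qquad h'_J<2,\qquad \tau\ge T-2 .$$
At this time every lower rung has $w^Tx<6-T$. Also, (9) gives
$$z=\tfrac12(h'_J-12J\tau-v)<-5J\tau .$$

Choose $A\in\{1,20,400\}$ so that neither of the residuals $|h_J-3|$ and $|h'_J-1|$ lies in $(A,20A]$. Let $S$ consist of the driver and those top rungs whose residual is at most $A$. A top rung outside $S$ has $w^Tx<3-20A$.

Define $\bar w$ by changing only the coordinates $u,z,b$ of $w(t_3)$, so that the groups in $S$ are fitted exactly and the other top rungs keep their values of $w^Tx$. Each of $b,h_J,h'_J$ changes by at most $A$. Since
$$u=h_J-J\varepsilon b,\qquad z=h'_J-h_J-11J\varepsilon b,$$
we get $\|\bar w-w(t_3)\|\le\sqrt{14}\,A<4A$. Thus $w(t_3)$ is interior to the compact set
$$B=\{w:\ \|w-\bar w\|\le4A,\ \ |c_j|\le\zeta\text{ for all }j\}.$$

On $B$, the value $w^Tx$ of any rung differs from its value at $t_3$ by at most $16A\le6400$, and $z$ differs by at most $3200$. Consequently, every datum outside $S$ has $w^Tx<0$ throughout $B$. Note also that the unused coordinates of $\bar w$ are zero.

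**Step 4. Realizability and general position.** Let $\iota>0$. Give each of the $3k$ copies of the driver and of the top rungs its own unused coordinate. Before normalizing, set that entry of its input to $\iota$, and keep its label. These $3k$ inputs are linearly independent.

All data are now fitted by the teacher with $u=3$, $z=-2$, $b=0$ and $c_j=\Gamma+2\zeta$, whose entries are $T/(\varepsilon\iota)$ on the new coordinates of the driver copies and $0$ elsewhere. Perturb the remaining inputs into general position and relabel them by this teacher, changing each input and label by at most $\iota$. For small $\iota$, the resulting data set $D_\iota$ has positive labels and satisfies A1–A4. Moreover, $D_\iota\to D$ as $\iota\to0$.

We claim that for all small $\iota$, from small initialization, at most $3k$ data of $D_\iota$ are activated at all large times. Otherwise, Lemma A.1 gives a sequence of flows $w_\iota$ that violate this conclusion and converge to a flow of $D$ leaving the origin. Take $t_3$, $S$, $\bar w$ and $B$ from Step 3 for this limit.

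For small $\iota$ in the sequence, $w_\iota(t_3)$ is interior to $B$, and all perturbed data outside $S$ have $w^Tx<0$ on $B$. The perturbed data in $S$ are still fitted exactly by $\bar w$, and they have no $c_j$ components. Hence, while $w_\iota\in B$,
$$\dot c_j=0,\qquad \frac12\frac d{dt}\|w_\iota-\bar w\|^2=-\frac1{k2^J}\sum_{i\in S}s_i\,(w_\iota^Tx_i-y_i)^2\le0 .$$
So $w_\iota$ never leaves $B$, which is a contradiction. This proves the claim, and $3k\le d-1$.

**Step 5. Counting.** Put $K=k^{3/2}2^J/\Gamma$. Since $\theta2^J\sqrt k/\Gamma\ge1$, the bulk has between $\theta K/2$ and $\theta K$ data. The other groups have fewer than $5k2^J\le5K$ data in total. Each normalized bulk label is at least $\Gamma/\sqrt2$, so the mean label of $D$ exceeds $\theta\Gamma/18$. All labels of $D$ lie between $1/2$ and $\max\{T/\varepsilon,3\Gamma\}$.

Multiply all labels by $18/(\theta\Gamma)$, and let $J$ be the largest integer with
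$$36\,T\,2^{J/2}\le\theta^2\Gamma\rho .$$
If $\rho_0$ is a large enough absolute constant, then $2^{-J}\le\theta$, the mean label exceeds $1$, and all labels lie strictly between $\beta$ and $\rho$. So $D_\iota$ satisfies A5 for small $\iota$.

Since $k\ge d/10$, we have $n\ge k2^J\ge d$. Finally, for absolute constants $c',c>0$,
$$n\ \ge\ \frac{\theta K}2\ \ge\ c'\rho^2k^{3/2}\,\Gamma\ \ge\ cN(d,\rho,\beta).$$

**Step 6. The case $3\le d\le6$.** Keep only the driver and the first ladder, with $k=1$. Now $E$ is the whole loss, so the estimates for $\tau$ in Step 2 hold for all $t>0$. Step 3 applies with $z$, the bulk and the second ladder omitted.

In Step 4, only the driver needs a new coordinate. Thus three coordinates suffice, and at most two data remain activated. We do not rescale the labels, and we take the largest $J$ with $T/\varepsilon\le\rho/2$. All labels then lie strictly between $1$ and $\rho$, and $n=2^{J+1}\ge\max\{d,c'\rho^2\}$. Since $N(d,\rho,\beta)\le30\rho^2$, the proof is complete. ∎

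### A.5 Norm increasing property

We use the classical fact that successive projections onto slowly rotating lines turn a vector while almost preserving its length (see, e.g., Kopecká and Müller, 2014).

**Proof of Theorem 4.3.** Fix $J\ge2$, $\varphi=\pi/(J+1)$ and a small $\kappa>0$. In $\mathbb R^3$, let
$$w^*=(1,0,\kappa),\qquad x_0=(0,0,1),\qquad x_j=(-\kappa\sin j\varphi,\ \kappa\cos j\varphi,\ \sin j\varphi)\quad(1\le j\le J).$$
The teacher $w^*$ gives the labels $y_0=\kappa$ and $y_j=0$ for $j\ge1$. For small $\kappa$, all inputs lie in a narrow cone about $x_0$. They have positive inner products, and one rotation moves all of them into the positive orthant. We compute in the original coordinates.

For $0\le j\le J$, put
$$p_j=w^*-(\cos\varphi)^j(\cos j\varphi,\ \sin j\varphi,\ 0).$$
For $j\ge1$, the point $p_j$ is the orthogonal projection of $p_{j-1}$ onto the line $\{h_0=\kappa,\ h_j=0\}$. For $i\ge1$,
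$$x_i^Tp_j=\kappa(\cos\varphi)^j\sin((i-j)\varphi). \tag{10}$$
Since $(\cos\varphi)^J\to1$ and $J\varphi\to\pi$, we can choose $J$ large and then $\kappa$ small so that $\|p_J\|>(2-\eta)\|w^*\|$.

Consider the convex functions
$$\tilde L_j(w)=\frac{\omega_0}2(h_0-\kappa)^2+\sum_{i=1}^j\frac{\omega_i}2[h_i]_+^2,$$
which have Lipschitz gradients.

**Claim.** For each $j\le J$ and $r>0$, there are positive weights, with every $\omega_i\|x_i\|^2$ rational, such that the flow of $\tilde L_j$ from $0$ is within distance $r$ of $p_j$ at all large times.

For $j=0$, the flow converges to $p_0$. Let $j\ge1$. We first show that, for any positive weights, the flow of $\tilde L_j$ from $p_{j-1}$ converges to $p_j$.

Start the weighted linear least squares flow for the two data $x_0,x_j$ at $p_{j-1}$. It converges to $p_j$. Its residual vector $(\sqrt{\omega_0}(h_0-\kappa),\sqrt{\omega_j}h_j)$ evolves by the exponential of a symmetric matrix, which has positive diagonal entries. The first residual starts at zero, and the second starts positive by (10). So $h_j>0$ at all times.

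For $1\le i<j$, (10) gives $h_i(0)\le0$ and $h_i(\infty)\le0$. Also $\dot h_i(0)=-\omega_jh_j(0)\,x_i^Tx_j<0$. By (6) applied to $-h_i$, we have $h_i\le0$ at all times. Hence this linear flow is the flow of $\tilde L_j$.

By induction, choose $\omega_0,\dots,\omega_{j-1}$ and a time at which the flow of $\tilde L_{j-1}$ from $0$ is within $r/3$ of $p_{j-1}$. For small $\omega_j$, the flow of $\tilde L_j$ from $0$ is within $r/2$ of $p_{j-1}$ at that time. The distance between two gradient flows of a convex function is nonincreasing, so the Claim follows.

Apply the Claim with $j=J$ and small $r$. Along the flow from $0$, we have $\tilde L_J(w(t))<\tilde L_J(0)=\omega_0\kappa^2/2$ for $t>0$, so $h_0>0$. On $\{h_0>0\}$, the function $\tilde L_J$ equals the weighted ReLU loss. This curve is therefore the unique ReLU flow that leaves the origin, and its norm eventually exceeds $(2-\eta)\|w^*\|$.

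Now rotate the inputs into the positive orthant, pad them with zeros to dimension $d$, and realize the weights by normalized copies. Rescale the labels and the teacher so that $\bar y=2$. Set $\rho=2y_{\max}$ and $\beta=0$, and repeat the data set until $n$ exceeds both $N(d,\rho,0)$ and any prescribed size. Call the result $D$. It satisfies $q^Tx_i>0$ for all $i$.

Replace the teacher by $w^*+\iota x_0$, which makes all labels positive. Then put the inputs in general position by a much smaller perturbation, and relabel them by this teacher. For small $\iota$ these data sets satisfy A1–A5, and they converge to $D$ as $\iota\to0$.

By Lemma A.1, for small $\iota$ the strict norm inequality holds at some time from small initialization. By Theorem 4.2(i), the flow converges to the teacher. ∎

**Remark A.3.** On the unperturbed data, the convex flow from $0$ converges to a minimizer of $\tilde L_J$, which is a zero-loss point of the ReLU network. For small $r$ its norm exceeds $(2-\eta)\|w^*\|$, while $w^*$ also has zero loss. So the factor $2$ in Theorem 5.1 of Vardi and Shamir (2021) cannot be reduced, even for nonnegative inputs in $\mathbb R^3$.
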